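# Minimax estimation of the Gerber–Shiu function with a polynomial penalty: safety loading, discounting and heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the minimax MISE for estimating the expected discounted penalty function in the compound Poisson risk model, for penalties of polynomial order $\ell\ge0$. We consider all models whose expected claims are at most a fraction $1-\varepsilon$ of the premiums, with $0<\varepsilon\le1/2$, and whose Lévy measure has a bounded moment of order $p>1$. The constants do not depend on the observation time $T$, on $\varepsilon$, or on the discount rate $\delta$. For fixed $\varepsilon$ and $\delta\le1$, the rate $1/T$ is attainable if and only if $p\ge2\ell+3$ when $\delta=0$, and if and only if $p\ge2\ell+1$ when $\delta>0$. The minimax order is attained by the full Laguerre deconvolution series, computed without the largest claim and with a data-driven cutoff. This estimator uses neither $p$ nor $\varepsilon$, and truncating the series adds only the projection bias to its risk bound.

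**MSC2020 subject classifications:** Primary 62G05, 62C20, 62P05; secondary 91G70.

**Keywords and phrases:** minimax lower bound, classical risk model, Gerber–Shiu function, heavy traffic, trimming, Laguerre deconvolution.

## 1. Introduction

### 1.1. The statistical problem

Let the reserve of an insurer at time $t$ be
$$U_t=u+ct-\sum_{i=1}^{N_t}X_i .$$
Claims arrive according to a Poisson process $(N_t)$ of intensity $\lambda$. Their sizes $X_i$ are positive, independent of each other and of $(N_t)$, and have density $f$. With $\tau:=\inf\{t\ge0: U_t<0\}$, the expected discounted penalty function of Gerber and Shiu (1998) is
$$\phi(u):=\mathbb E\left[e^{-\delta\tau}\,w(U_{\tau-},|U_\tau|)\,\mathbf 1_{\tau<\infty}\right],$$
where $\delta\ge0$ and $w$ is a non-negative Borel function. We take $c=1$ (see Remark 2.3). We write $\nu(dx):=\lambda f(x)\,dx$ and $\theta:=\int x\,\nu(dx)$.

**Assumption 1** (safety loading and moment condition). For some $p>1$ and $\varepsilon\in(0,\frac12]$, the measure $\nu$ belongs to
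$$\mathcal P(p,\varepsilon):=\left\{\nu=\lambda f(x)\,dx\ :\ \int x\,\nu(dx)\le1-\varepsilon,\quad\int x^p\,\nu(dx)\le1\right\}.$$

This class puts no bound on $\lambda$ and no smoothness condition on $f$.

**Assumption 2** (polynomial penalty). For some $\ell\ge0$ and all $x,y>0$,
$$\min(x,y)^\ell\le w(x,y)\le(x+y)^\ell .$$

**Example 1.1.** Assumption 2 holds for $w(x,y)=x^jy^k(x+y)^{\ell-j-k}$ with non-negative exponents. This covers:

1. the ruin probability ($\ell=0$, $\delta=0$);
2. the Laplace transform of the ruin time ($\ell=0$, $\delta>0$);
3. the moments, discounted or not, of the surplus before ruin, of the deficit at ruin, and of the claim causing ruin.

**Observations and goal.** The claims are recorded over $[0,T]$. We know $w$ and $\delta$, but not $\nu$. We look for the smallest mean integrated squared error (MISE) that an estimator of $\phi$ can guarantee over $\mathcal P(p,\varepsilon)$, as a function of $T$, $\varepsilon$ and $\delta$ together.

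Limit theorems for nonparametric estimators of the ruin probability go back to Frees (1986), Croux and Veraverbeke (1990) and Pitts (1994). He et al. (2023) survey the later work on the Gerber–Shiu function. Zhang and Su (2018) applied the Laguerre deconvolution method of Comte et al. (2017) to it, and obtained a squared stochastic error $\mathcal O_{\mathbb P}(m/T)$ with $m$ coefficients. Irie and Shimizu (2024) prove asymptotic normality of related estimators of scale functions, for a fixed number of coefficients.

The closest work to ours is Dussap (2022), whose Laguerre–Fourier estimator has a MISE bounded by bias terms plus $C/T$. That paper raises three questions.

- For $w=(x+y)^\ell$, the bound needs $2\ell+3$ moments if $\delta=0$, and $4\ell+6$ moments if $\delta>0$. How many are necessary, and what is the rate with fewer?
- When $\theta=1-\varepsilon$, the constant $C$ is of order $\varepsilon^{-6}$ if $\delta=0$, and it has a further factor $\varepsilon^{-2}\delta^{-2}$ if $\delta>0$. What is its true order?
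- The variance of Laguerre deconvolution is bounded there by $Cm/T$, and the method is judged suboptimal. Is the factor $m$ really present?

We answer these questions by proving a lower bound and a matching upper bound for all $T,\varepsilon,\delta,p,\ell$ allowed above. The exponent $2\ell+3$ cannot be improved, but discounting lowers it to $2\ell+1$. Under the moment conditions of Dussap (2022), and for $\delta\le 1$, the best constant is of order $\max(\varepsilon,\sqrt\delta)^{-3}$. The factor $m$ can be removed, and a Laguerre deconvolution estimator is minimax in every regime.

We know of no earlier minimax lower bound for this problem. The lower bounds of Henkes, van Parys and Zwart (2026) concern a different question, the large deviations of data-driven capital buffers.

Several of our tools have classical sources. Lower bounds based on rare large observations, and upper bounds based on trimming, are standard in mean estimation (Devroye et al., 2016; Lugosi and Mendelson, 2021). Our exponential inequality is in the spirit of de la Peña, Lai and Shao (2009) and Catoni (2012). Our linearization uses the operator of Dickson and Hipp (2001). The scales $\varepsilon^{-1}$ and $\varepsilon^{-1/(p-1)}$ in Section 4 are those of the heavy-traffic limits of Kingman (1961) and Boxma and Cohen (1999).

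**Outline of the paper.** Section 1.2 recalls the renewal equation. The lower bound is stated in Section 2 and the upper bound in Section 3. Section 4 evaluates the minimax risk in the main special cases, and Section 5 concludes. The proofs are in Section 6, and the standard results they use are listed in Appendix A.

### 1.2. Notations and preliminaries on the Gerber–Shiu function

- $\|\cdot\|$ and $\|\cdot\|_1$ are the norms of $L^2(\mathbb R_+)$ and $L^1(\mathbb R_+)$, and $\mathcal FF(\omega):=\int_0^\infty e^{i\omega u}F(u)\,du$.
- $\wedge$ and $\vee$ denote minimum and maximum, and $1/0:=\infty$.
- $A\lesssim B$ means $A\le CB$, where $C$ is absolute unless stated otherwise. $A\asymp B$ means $A\lesssim B\lesssim A$.

For $v,x>0$, let
$$t_v(x):=\int_0^{x/v}e^{-\delta y}\,dy .$$
This function increases with $x$ and decreases with $v$, while $v\,t_v(x)$ is non-decreasing in $v$. Moreover,
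$$\frac12\left(\frac xv\wedge\frac1\delta\right)\le t_v(x)\le\frac xv\wedge\frac1\delta.\tag{1}$$
For $s\ge0$, let
$$G^s_x(u):=e^{-s(x-u)}\mathbf 1_{u<x},\qquad H^s_x(u):=\mathbf 1_{u<x}\int_u^xe^{-s(y-u)}w(y,x-y)\,dy .$$
Under Assumption 2,
$$\|G_x^{\delta/v}\|_1=v\,t_v(x),\qquad0\le H_x^{\delta/v}\le v\,t_v(x)\,x^\ell\,\mathbf 1_{[0,x]}.\tag{2}$$

Let $\mu$ be a finite measure on $(0,\infty)$ with a finite first moment. We denote by $q_\mu\in(0,1]$ the solution $v$ of
$$v+v\int t_v\,d\mu=1.\tag{3}$$
The left side is continuous and strictly increasing in $v$. If $\delta>0$, the solution always exists. If $\delta=0$, it exists exactly when $\int x\,d\mu<1$, and then $q_\mu=1-\int x\,d\mu$. The number $\rho_\mu:=\delta/q_\mu$ solves the Lundberg equation
$$\int(1-e^{-\rho_\mu x})\,\mu(dx)=\rho_\mu-\delta.\tag{4}$$
We set
$$g_\mu:=\int G_x^{\rho_\mu}\mu(dx),\qquad h_\mu:=\int H_x^{\rho_\mu}\mu(dx),\qquad Q_\mu:=\sum_{n\ge0}g_\mu^{*n},\qquad\phi_\mu:=Q_\mu*h_\mu,$$
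where $g_\mu^{*0}$ is the unit mass at $0$. By (2) and (3), $\|g_\mu\|_1=1-q_\mu$, so the measure $Q_\mu$ has mass $1/q_\mu$. We omit the subscript when $\mu=\nu$, which is consistent by the following result.

**Theorem 1.2** (Gerber and Shiu (1998)). *If $\theta<1$, the Gerber–Shiu function satisfies $\phi=g*\phi+h$, and $\phi=Q*h$.*

The second formula follows from the first by iteration when $w$ is bounded, and by monotone convergence in general.

## 2. The minimax lower bound

For $x>0$, define
$$r(x):=\frac1{x\vee x^p},\qquad\alpha(x):=\min\left\{\frac{x\,r(x)}\varepsilon,\ \frac{r(x)}\delta,\ \sqrt{\frac{r(x)}\delta}\right\},$$
$$S(x):=x^{2\ell+1}\alpha(x)\,\big(\alpha(x)\wedge1\big),\qquad\eta(x):=1\wedge\frac{(\alpha(x)\vee1)^2}{T\,r(x)},$$
and
$$\mathcal R=\mathcal R(T,\varepsilon,\delta):=\sup_{x>0}\,S(x)\,\eta(x)\in(0,\infty].\tag{5}$$

**Theorem 2.1.** *Let $p>1$. Under Assumption 2, there is a constant $c(p,\ell)>0$ such that, for all $T>0$, $\varepsilon\in(0,\frac12]$ and $\delta\ge0$,*
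$$\inf_{\tilde\phi}\ \sup_{\nu\in\mathcal P(p,\varepsilon)}\mathbb E\|\tilde\phi-\phi\|^2\ \ge\ c(p,\ell)\,\mathcal R,$$
*where the infimum is over all estimators.*

**Remark 2.2.** Each term of (5) corresponds to one family of models. Claims of size about $x$ arrive at a rate of order $r(x)$, the largest that Assumption 1 permits. Very small claims absorb the rest of the premium, up to the margin $\varepsilon$. In this family $\|\phi\|^2$ is of order $S(x)$, and a relative squared error of order $\eta(x)$ cannot be avoided. The upper bound will show that no mixture of claim sizes is harder than the worst single size.

**Remark 2.3.** Our normalizations are a choice of units. For a premium rate $c$ and the constraints $\lambda\mathbb E[X]\le c(1-\varepsilon)$ and $\lambda\mathbb E[X^p]\le c\,b^{p-1}$, one replaces $\mathcal R$ by $b^{2\ell+1}\mathcal R(cT/b,\varepsilon,b\delta/c)$.

## 3. The trimmed Laguerre deconvolution estimator

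Let $M$ be the largest observed claim, with $M=0$ if $N_T=0$. We discard it, and we define the measure $\hat\nu$ by
$$\int k\,d\hat\nu:=\frac1T\sum_{i=1}^{N_T}k(X_i)\,\mathbf 1_{X_i<M}.$$
Write $\hat q,\hat g,\hat h$ for $q_{\hat\nu},g_{\hat\nu},h_{\hat\nu}$, and consider the event
$$\Delta:=\left\{\hat q\text{ exists and }\int t_{\hat q}^2\,d\hat\nu\le T\right\}.$$
For $\delta=0$, it reads $1-\frac1T\sum X_i\ge\frac1T(\sum X_i^2)^{1/2}$, with sums over the retained claims. In other words, the estimate of $1-\theta$ must be at least its standard error.

Let $\psi_k(u):=\sqrt2L_k(2u)e^{-u}$, $k\ge0$, be the Laguerre basis of $L^2(\mathbb R_+)$. Let $\phi_m$ be the projection of $\phi$ on $\mathrm{Span}(\psi_0,\dots,\psi_{m-1})$, with $\phi_\infty:=\phi$.

On $\Delta$, put $\hat b_k:=\langle\hat g,\psi_k\rangle$ and $\hat c_k:=\langle\hat h,\psi_k\rangle$. Let $\hat{\mathbf A}_m$ be the lower triangular Toeplitz matrix with first column
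$$\left(1-\tfrac{\hat b_0}{\sqrt2},\ \tfrac{\hat b_0-\hat b_1}{\sqrt2},\ \dots,\ \tfrac{\hat b_{m-2}-\hat b_{m-1}}{\sqrt2}\right).$$
Its diagonal entries are at least $1-\|\hat g\|_1=\hat q>0$. As in Zhang and Su (2018), we set
$$(\hat a_0,\dots,\hat a_{m-1})^\top:=\hat{\mathbf A}_m^{-1}(\hat c_0,\dots,\hat c_{m-1})^\top .$$
The system is triangular, so $\hat a_k$ does not depend on $m$. The estimator is
$$\hat\phi_m:=\mathbf 1_\Delta\sum_{k<m}\hat a_k\psi_k,\qquad m\in\{1,2,\dots,\infty\}.$$
We show in Section 6.2 that the series converges, and that $\hat\phi_\infty=\phi_{\hat\nu}$ on $\Delta$.

**Theorem 3.1.** *Under Assumptions 1 and 2, let $T>0$ and $\delta\ge0$ be such that $\mathcal R<\infty$. Then $\phi\in L^2(\mathbb R_+)$, and for every $m\in\{1,2,\dots,\infty\}$,*
$$\mathbb E\|\hat\phi_m-\phi\|^2\le\|\phi-\phi_m\|^2+C\,\mathcal R,$$
*where $C$ is an absolute constant.*

**Corollary 3.2.** *Under Assumption 2, the minimax MISE over $\mathcal P(p,\varepsilon)$ lies between $c(p,\ell)\mathcal R$ and $C\mathcal R$, for all $p>1$, $\varepsilon\in(0,\frac12]$, $T>0$ and $\delta\ge0$. The estimator $\hat\phi_\infty$ attains the upper bound for all $p$ and $\varepsilon$ simultaneously.*

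**Remark 3.3.** The Laguerre–Fourier estimator needs a known $\theta_0\in(\theta,1)$. Without one, the bound in Remark 4.5 of Dussap (2022) loses a factor $\log T$. By Corollary 3.2, ignorance of the loading costs at most a constant factor on $\mathcal P(p,\varepsilon)$.

The factor $m$ can also be removed without trimming. Let $\hat\phi_m^{\mathrm{Lag}_1}$ be the estimator of Dussap (2022, Section 3). It is built as above from all the claims, with $\Delta$ replaced by the event $\{\|\hat{\mathbf A}_m^{-1}\|_{\mathrm{op}}\le2/(1-\theta_0)\}$.

**Proposition 3.4.** *Under Assumption 2, suppose that $\theta<\theta_0<1$. Suppose also that $\mathbb E[X^{2\ell+3}]<\infty$ if $\delta=0$, and that $\mathbb E[X^{4\ell+6}]<\infty$ if $\delta>0$. Then, for all finite $m$ and all $T\ge1$,*
$$\mathbb E\|\hat\phi_m^{\mathrm{Lag}_1}-\phi\|^2\le\|\phi-\phi_m\|^2+\frac{C(\nu,w,\delta,\theta_0)}T .$$

## 4. Convergence rates

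We now evaluate (5), which is the order of the minimax risk by Corollary 3.2. Throughout this section, $\delta\le1$ and $T\ge1$.

### 4.1. Fixed loading and discount rate

**Theorem 4.1.** *Let $p_*:=2\ell+3$ if $\delta=0$, and $p_*:=2\ell+1$ if $\delta>0$. For $p>1$, with constants depending on $\varepsilon$ and $\delta$,*
$$\mathcal R\asymp\begin{cases}T^{-1}&\text{if }p\ge p_*,\\ T^{-(2-p_*/p)}&\text{if }p_*/2\le p\le p_*,\\ \infty&\text{if }p<p_*/2.\end{cases}$$

Thus the parametric rate requires three moments for the ruin probability. For the Laplace transform of the ruin time, any $p>1$ is enough, where Dussap (2022) assumed six moments.

### 4.2. Small loading and small discount rate

**Theorem 4.2.** *Suppose that $p\ge2\ell+3$ if $\varepsilon\ge\sqrt\delta$, and that $p\ge4\ell+2$ if $\varepsilon<\sqrt\delta$. Then*
$$\mathcal R=\frac1{\varepsilon\vee\sqrt\delta}\ \wedge\ \frac1{(\varepsilon\vee\sqrt\delta)^3\,T}.$$

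In this regime the lower bound already holds for exponential claims with a known mean and a bounded intensity; see Remark 6.1.

### 4.3. Heavy tails with a small loading or a small discount rate

**Theorem 4.3.**

1. *Ruin probability. If $\ell=\delta=0$, then*
$$\mathcal R=\begin{cases}\varepsilon^{-1/(p-1)}\wedge\dfrac{T^{3/p-2}}{\varepsilon^2}&\text{if }\frac32\le p\le2,\\[3mm]\dfrac1\varepsilon\wedge\left(\dfrac1{\varepsilon^3T}\vee\dfrac{T^{3/p-2}}{\varepsilon^2}\right)&\text{if }2\le p\le3.\end{cases}$$
2. *Laplace transform of the ruin time. If $\ell=0$ and $\delta>0$, then, with constants depending only on $\varepsilon$,*
$$\mathcal R\asymp\begin{cases}\delta^{2p-3}\wedge\big(\delta^{p-3}/T\big)&\text{if }1<p\le\frac32,\\ T^{3/p-2}\wedge\big(\delta^{p-3}/T\big)&\text{if }\frac32\le p\le3.\end{cases}$$
3. *Claim causing ruin. If $\ell=1$, $\delta=0$, $\frac{10}3\le p\le4$ and $\varepsilon^{-p/(p-1)}\le T\le\varepsilon^{-2}$, then*
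$$\mathcal R=\varepsilon^{-1}(\varepsilon^2T)^{-(4-p)/(p-2)}.$$

These cases show behaviour that is invisible when $\varepsilon$ and $\delta$ are fixed. In the first, with $2<p<3$, the risk decreases like $1/T$ for $\varepsilon^{-2}\le T\le\varepsilon^{-p/(3-p)}$, and more slowly afterwards. In the second, with $p\le\frac32$, the order of the risk does not decrease before time $\delta^{-p}$, although the discounting horizon is only $1/\delta$. In the third, the hardest claim size is $(\varepsilon^2T)^{-1/(p-2)}$, which decreases as data accumulate.

## 5. Conclusion

For polynomial penalties, formula (5) gives the order of the minimax MISE over $\mathcal P(p,\varepsilon)$. The rate $1/T$ and the undiscounted moment exponent of Dussap (2022) are optimal. The discounted moment exponent and the dependence on $\varepsilon$ and $\delta$ can be improved, exactly as far as Section 4 states, and Laguerre deconvolution achieves these improvements.

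We have not determined sharp numerical constants. Our lower bound also uses, in general, a high intensity of very small claims. Some of the regimes with small $\varepsilon$ may therefore change if $\lambda$ is required to be bounded, although that of Theorem 4.2 does not.

## 6. Proofs

### 6.1. Proof of Theorem 2.1

In this proof, constants may depend on $p$ and $\ell$. We fix $x>0$ and bound the minimax risk from below by a multiple of $S(x)\eta(x)$.

**A family of models.** Let $E_x$ be the exponential law with mean $x$, and put
$$\lambda_0:=\frac{r(x)}{2\Gamma(p+1)},\qquad d:=\varepsilon+\lambda_0x\le1,\qquad\lambda(a):=\frac dx\,\frac a{1+a}+\delta a\quad(a>0).$$
The function $\lambda(\cdot)$ is increasing. Multiplying by $1+a$ shows that it equals $\lambda_0$ at the positive root $a_0$ of
$$\frac{\varepsilon a_0}x+\delta a_0(1+a_0)=\lambda_0.\tag{6}$$
The largest of $\varepsilon a_0/x$, $\delta a_0$ and $\delta a_0^2$ lies between $\lambda_0/3$ and $\lambda_0$. Hence $a_0\asymp\alpha(x)$.

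For $a\le a_0$ and $n\ge1$, let
$$\nu_{a,n}:=\lambda(a)E_x+(1-d)\,n\,E_{1/n}.$$
Its first moment is at most $\lambda_0x+1-d=1-\varepsilon$. Its moment of order $p$ is at most $\frac12+\Gamma(p+1)n^{1-p}$. So $\nu_{a,n}\in\mathcal P(p,\varepsilon)$ for large $n$. We write $\rho_n,g_n,h_n,\phi^{a,n}$ for the associated quantities.

**The limit $n\to\infty$.** Put $\beta:=a/(1+a)$ and $\rho:=\delta(1+a)/d$. Direct substitution gives
$$\frac{\lambda(a)\,x}{1+\rho x}=d\beta.\tag{7}$$
By (4), $\rho_n$ is the point at which the increasing function
$$s\mapsto s-\frac{\lambda(a)sx}{1+sx}-(1-d)\frac{ns}{n+s}$$
equals $\delta$. These functions converge pointwise to $ds-\lambda(a)sx/(1+sx)$. The limit is strictly increasing, and it equals $\delta$ at $\rho$ by (7). Therefore $\rho_n\to\rho$. Next,
$$g_n(u)=\frac{\lambda(a)e^{-u/x}}{1+\rho_nx}+\frac{(1-d)ne^{-nu}}{1+\rho_n/n},\qquad\text{so}\qquad1-\mathcal Fg_n(\omega)\to d\left(1-\frac\beta{1-i\omega x}\right).$$
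Since $0\le H_y^s\le y^{\ell+1}\mathbf 1_{[0,y]}$, the small claims contribute $\mathcal O(n^{-\ell-1})$ to $\|h_n\|_1$. By dominated convergence and (7), $h_n\to d\,h^a$ in $L^1$, where
$$h^a:=\frac{\beta(1+\rho x)}x\int H_y^\rho\,E_x(dy).$$
It follows that $\mathcal F\phi^{a,n}=\mathcal Fh_n/(1-\mathcal Fg_n)$ converges pointwise to $\mathcal F\phi^a$, where
$$\phi^a:=h^a+k^a*h^a,\qquad k^a(u):=\frac\beta x\exp\left(-\frac u{x(1+a)}\right).$$
By Plancherel's theorem and Fatou's lemma, for $a,a'\le a_0$,
$$\liminf_{n\to\infty}\|\phi^{a,n}-\phi^{a',n}\|\ge\|\phi^a-\phi^{a'}\|.\tag{8}$$

**The norm of $\phi^a$.** We have $H_y^\rho\le y^\ell(y\wedge\rho^{-1})\mathbf 1_{[0,y]}$, and $y\wedge\rho^{-1}\le(x+y)/(1+\rho x)$.

For a lower bound, take $u\in[x,2x]$ and $y\in[4x,5x]$. Assumption 2 gives $w(z,y-z)\ge x^\ell$ for $z\in[u,u+x]$. Hence $H_y^\rho(u)\ge x^\ell\int_0^xe^{-\rho z}dz\ge x^{\ell+1}/(1+\rho x)$. Integrating both bounds against $E_x$,
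$$\beta x^\ell\,\mathbf 1_{[x,2x]}(u)\lesssim h^a(u)\lesssim\beta x^\ell e^{-u/(2x)}.$$
In particular $\|k^a*h^a\|\lesssim\beta x^{\ell+1}\|k^a\|$. The reverse inequality also holds, because $k^a*h^a\gtrsim\beta x^{\ell+1}k^a$ on $[2x,\infty)$ and $\int_{2x}^\infty(k^a)^2\ge e^{-4}\|k^a\|^2$. Since $\|k^a\|^2=\beta^2(1+a)/(2x)$ and both terms of $\phi^a$ are non-negative,
$$\|\phi^a\|^2\asymp\beta^2x^{2\ell+1}\big(1+\beta^2(1+a)\big)\asymp x^{2\ell+1}\frac{a^2}{1+a}.$$
Thus $\|\phi^{a_0}\|^2\asymp S(x)$. Moreover, there is $\kappa\in(0,1)$, depending only on $\ell$, such that $\|\phi^{\kappa a_0}\|\le\frac12\|\phi^{a_0}\|$.

**Choice of two hypotheses.** We have $\frac dx\frac{a_0}{1+a_0}\le\lambda_0$, and $\delta a_0\le\lambda_0/(1+a_0)$ by (6). Hence
$$\lambda_0-\lambda(\kappa a_0)\le\frac dx\,\frac{a_0}{(1+a_0)(1+\kappa a_0)}+\delta a_0\le\frac{2\lambda_0}{\kappa(1+a_0)}.$$
Divide $[\sqrt{\lambda(\kappa a_0)},\sqrt{\lambda_0}]$ into
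$$K:=\left\lceil\frac{2\sqrt{T\lambda_0}}{\kappa(1+a_0)}\right\rceil$$
equal intervals. Each has length at most $T^{-1/2}$. By the triangle inequality, one of them has endpoints $\sqrt{\lambda(a)}$ and $\sqrt{\lambda(a')}$ with
$$\|\phi^a-\phi^{a'}\|\ge\frac{\|\phi^{a_0}\|}{2K}.$$

Under $\nu_{a,n}$ and $\nu_{a',n}$, the data are the superposition of two independent Poisson processes, and the process of small claims has the same law in both cases. The Hellinger affinity of the data is therefore at least
$$\exp\left(-\tfrac T2\big(\sqrt{\lambda(a)}-\sqrt{\lambda(a')}\big)^2\right)\ge e^{-1/2}.$$
By Theorem A.2 and (8), the minimax risk is at least $\|\phi^{a_0}\|^2/(32eK^2)$. Since $K^{-2}\asymp\eta(x)$, this is of order $S(x)\eta(x)$. $\square$

**Remark 6.1.** The same proof applies with $x=\Gamma(p+1)^{-1/(p-1)}$ and $\lambda_0=(1-\varepsilon)/x$. Then $d=1$, so there are no small claims, and the moment of order $p$ is at most $1-\varepsilon$. Since $a_0\asymp\alpha(1)$, the resulting bound is of order $S(1)\eta(1)$, which is the rate of Theorem 4.2.

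### 6.2. Proof of Theorem 3.1

We fix $\nu\in\mathcal P(p,\varepsilon)$ and write $t:=t_q$ and $H_x:=H_x^\rho$. By (1) and (3), $q\ge1-\theta\ge\varepsilon$.

We first prove three deterministic lemmas. We then bound the risk at the given $\nu$ (Proposition 6.7), and finally compare that bound with $\mathcal R$.

#### 6.2.1. Deterministic bounds

**Lemma 6.2.** *We have $\delta\int t^2d\nu\le2$ and $r\,t\le(\alpha\vee1)^2$. Moreover, for $\gamma\in[1,2]$ and every Borel function $k\ge0$,*
$$\int t^\gamma k\,d\nu\le4\sup_{x>0}\ k(x)\,\alpha(x)^\gamma\,r(x)^{1-\gamma}.\tag{9}$$

*Proof.* For $z\ge0$ we have $(1-e^{-z})^2\le2(z-1+e^{-z})$, as one sees by differentiating. If $\delta>0$, then $\delta t(x)=1-e^{-\rho x}$, and (4) gives
$$\delta^2\int t^2d\nu\le2(\rho\theta-\rho+\delta)\le2\delta .$$
Next, (1) gives $rt\le(xr/\varepsilon)\wedge(r/\delta)\le\alpha\vee\alpha^2\le(\alpha\vee 1)^2$.

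For (9), put $\pi(dx):=\nu(dx)/r(x)$ and $\zeta:=rt/\alpha$. The mass of $\pi$ is at most $2$, and
$$\zeta^2=\max\left\{\frac{\varepsilon^2t^2}{x^2},\ \delta^2t^2,\ \delta rt^2\right\}\le1+\delta rt^2 .$$
So $\int\zeta^2d\pi\le4$, and $\int\zeta^\gamma d\pi\le4$ by Hölder's inequality. It remains to note that $t^\gamma k\,d\nu=k\,\alpha^\gamma r^{1-\gamma}\zeta^\gamma\,d\pi$. $\square$

We have $\alpha\le1/\varepsilon$ and $\alpha(x)\to0$ as $x\to\infty$. Also $\eta\ge1\wedge T^{-1}$ on $[1,\infty)$. The hypothesis $\mathcal R<\infty$ and (9) therefore imply
$$\sup_{x>0} S(x)<\infty,\qquad\int t(x)\,x^{\ell+1/2}\,\nu(dx)<\infty.\tag{10}$$

For a Borel set $B$, let $\phi_B:=\int_BQ*H_x\,\nu(dx)$, so that $\phi=\phi_B+\phi_{B^c}$. Let
$$\sigma(x):=\int_0^xt^2\,d\nu .$$

**Lemma 6.3.** *For every Borel set $B$ and every $x>0$,*
$$\|\phi_B\|^2\lesssim\sup_BS,\tag{11}$$
$$\sigma(x)\,\|Q*H_x\|^2\lesssim t(x)^3x^{2\ell+1}.\tag{12}$$
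*In particular, $\phi\in L^2(\mathbb R_+)$.*

Inequality (12) controls the interaction between claim sizes. Claims smaller than $x$ add noise, measured by $\sigma(x)$, but they also spread out the contribution of the claims of size $x$.

*Proof.* By (2) and Young's inequality,
$$\|Q*H_x\|\le t(x)x^{\ell+1/2},\qquad\|Q*H_x\|_1\le t(x)x^{\ell+1}.\tag{13}$$
If $B\subseteq\{\alpha\le1\}$, then (11) follows from (13), Minkowski's inequality and (9) with $\gamma=1$.

Suppose now that $B\subseteq\{\alpha>1\}$. Let $\bar H_x$ be the function $H_x$ for the penalty $w=1$, so that $H_x\le x^\ell\bar H_x$. The function $\int Q*\bar H_x\,\nu(dx)$ is the Gerber–Shiu function for $w=1$, so it is at most $1$. By the Cauchy–Schwarz inequality,
$$\phi_B(u)^2\le\int_Bx^{2\ell}\,(Q*\bar H_x)(u)\,\nu(dx).$$
Integrating in $u$ gives $\|\phi_B\|^2\le\int_Bt\,x^{2\ell+1}d\nu$, and we apply (9) again. A general set $B$ is split into these two cases.

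We turn to (12). Like every renewal measure, $Q$ gives mass at most $Q([0,x])$ to each interval of length $x$; this follows by restarting the renewal process at its first point in the interval. So (2) yields
$$\sup_u\,(Q*H_x)(u)\le q\,t(x)\,x^\ell\,Q([0,x]).$$
Moreover,
$$Q([0,x])\le e\int e^{-u/x}Q(du)=\frac e{1-\int e^{-u/x}g(u)\,du}.$$
The function $G_y^\rho$ is non-decreasing on $[0,y)$, and $y\ge q\,t(y)$. Hence $\int uG^\rho_y(u)\,du\ge\frac y2\,q\,t(y)\ge\frac12q^2t(y)^2$. It follows that
$$1-\int e^{-u/x}g(u)\,du\ge\int(1-e^{-u/x})g(u)\,du\ge\frac1{2x}\int_0^xu\,g(u)\,du\ge\frac{q^2\sigma(x)}{4x}.$$
Combining these bounds with the $L^1$ bound in (13),
$$\sigma(x)\|Q*H_x\|^2\le4e\,t(x)^2x^{2\ell+1}\,\frac xq .$$
The left side is also at most $2t(x)^2x^{2\ell+1}/\delta$, by (13) and Lemma 6.2. We conclude with (1). $\square$

The next lemma bounds the plug-in error by a linear statistic. It includes the error made on the Lundberg root, and it has no remainder term.

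**Lemma 6.4.** *Let $v\ge q$. There are non-random functions $F_x\in L^2(\mathbb R_+)$, $x>0$, satisfying*
$$\|F_x\|\le t_v(x)\big(x^{\ell+1/2}+2\|\phi\|\big),\tag{14}$$
*such that, for every finitely supported $\mu$ for which $q_\mu$ exists,*
$$\|\phi_\mu-\phi\|\le2\left(1\vee\frac v{q_\mu}\right)\left\|\int F_x\,(\mu-\nu)(dx)\right\|.$$

*Proof.* All the $L^2$-valued integrals below converge, by (10). Since $Q_\mu*(\phi-g_\mu*\phi)=\phi$, we have
$$\phi_\mu-\phi=Q_\mu*(h_\mu+g_\mu*\phi-\phi).\tag{15}$$
If $\delta=0$, take $F_x:=(H_x^0+G_x^0*\phi)/v$. The last factor in (15) equals $v\int F_x\,(\mu-\nu)(dx)$, and (14) follows from (2).

Let $\delta>0$. For $s>0$, the Dickson–Hipp operator $D_sF(u):=\int_u^\infty e^{-s(y-u)}F(y)\,dy$ has norm at most $1/s$ on $L^2(\mathbb R_+)$. By Fubini's theorem,
$$D_{s'}=D_s+(s-s')D_{s'}D_s.\tag{16}$$
Define
$$Z_x(u):=w(u,x-u)\mathbf 1_{u<x}+\phi(u-x)\mathbf 1_{u\ge x}-\phi(u),\qquad Z:=\int Z_x\,\nu(dx).$$
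The image under $D_s$ of the middle term of $Z_x$ is $\int_{(u-x)_+}^\infty e^{-s(y+x-u)}\phi(y)\,dy$. Splitting this integral at $y=u$ gives
$$D_sZ_x=H_x^s+G_x^s*\phi-(1-e^{-sx})D_s\phi.\tag{17}$$

Take $s=\rho$ and integrate against $\nu$. By (4) and Theorem 1.2, we get $\phi=D_\rho[Z+(\rho-\delta)\phi]$. Applying (16) to the function in brackets, we obtain
$$D_sZ=\phi-(s-\delta)D_s\phi\qquad\text{for every }s>0.\tag{18}$$
Now take $s=\rho_\mu$, integrate (17) against $\mu$, and subtract (18). By (4), the terms containing $D_{\rho_\mu}\phi$ cancel, and
$$h_\mu+g_\mu*\phi-\phi=D_{\rho_\mu}\xi,\qquad\text{where }\xi:=\int Z_x\,(\mu-\nu)(dx).$$
By (16), $\|D_{\rho_\mu}\xi\|\le(1+|q_\mu/v-1|)\,\|D_{\delta/v}\xi\|$. With (15), this gives
$$\|\phi_\mu-\phi\|\le\left(\frac v{q_\mu}+\Big|1-\frac v{q_\mu}\Big|\right)\Big\|\frac1vD_{\delta/v}\xi\Big\|.$$
We take $F_x:=D_{\delta/v}Z_x/v$. Then (14) follows from (17) and (2), because $(1-e^{-sx})/s=v\,t_v(x)$ for $s=\delta/v$. $\square$

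#### 6.2.2. The risk at a given model

For a Borel function $k\ge0$, let
$$V(k):=\inf_B\left\{\frac1T\int_Bk^2\,d\nu+\Big(\int_{B^c}k\,d\nu\Big)^2\right\},$$
where $B$ runs over the Borel subsets of $(0,\infty)$. This is the smallest mean squared error of an empirical estimate of $\int k\,d\nu$ that ignores the claims outside a set chosen with knowledge of $\nu$. For monotone $k$, deleting one claim does as well, up to a constant.

**Lemma 6.5.** *If $k\ge0$ is non-decreasing, then*
$$\mathbb E\left[\frac1T\int_0^Mk^2d\nu+\Big(\int_M^\infty k\,d\nu\Big)^2\right]\le5\,V(k).$$

*Proof.* Fix $B$, and let $V_B$ be the corresponding term in the infimum. Write $\bar\nu(x):=\nu((x,\infty))$. For every Borel set $I$, the Cauchy–Schwarz inequality gives
$$\Big(\int_Ik\,d\nu\Big)^2\le\left(\Big(\nu(I)\int_Bk^2d\nu\Big)^{1/2}+\int_{B^c}k\,d\nu\right)^2\le\big(1+T\nu(I)\big)V_B.\tag{19}$$
Since $\nu$ has no atoms, $\mathbb E[T\bar\nu(M)]=\int Te^{-T\bar\nu(x)}\nu(dx)\le1$. So the second term of the statement has expectation at most $2V_B$.

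Given $x$, choose $I\subseteq(x,\infty)$ with $\nu(I)=T^{-1}\wedge\bar\nu(x)$. By monotonicity and (19),
$$k(x)\big(T^{-1}\wedge\bar\nu(x)\big)\le\sqrt{2V_B}.$$
As $\mathbb P[M>x]\le1\wedge T\bar\nu(x)$, the first term has expectation at most
$$\int k^2\,(T^{-1}\wedge\bar\nu)\,d\nu\le\frac1T\int_Bk^2d\nu+\sqrt{2V_B}\int_{B^c}k\,d\nu\le3V_B.\qquad\square$$

We now choose the level $v$ in Lemma 6.4. Let $\Theta(y):=Ty/(T+y)$. The function $y\mapsto\Theta(t_1(y))$ is concave and vanishes at $0$, so $v\,\Theta(t_v(x))=v\,\Theta(t_1(x/v))$ is non-decreasing in $v$. Since $\Theta(y)\le y$, there is a unique $q_*\in[q,1]$ such that
$$q_*+q_*\int\Theta(t_{q_*})\,d\nu=1.\tag{20}$$
Put $t_*:=t_{q_*}$, so that $t_*\le t$. Using $\int t_*\,d\nu\le1/q_*$ and (20), we get
$$\int\frac{t_*^2}{T+t_*}\,d\nu=\int\big(t_*-\Theta(t_*)\big)\,d\nu\le1 .$$
Consequently,
$$\frac1T\int_{\{t_*\le T\}}t_*^2\,d\nu+\int_{\{t_*>T\}}t_*\,d\nu\le2.\tag{21}$$

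We write $\mathbb P_M$ and $\mathbb E_M$ for probability and expectation given $M$. Under $\mathbb P_M$, the retained claims form a Poisson process with intensity $T\nu$ restricted to $(0,M)$ (Theorem A.1).

Let $J:=1\vee(q_*/\hat q)$ on $\Delta$, and $J:=1$ on $\Delta^c$. Let $J_x$ be the same quantity computed after adding a claim of size $x$ to the retained claims.

**Lemma 6.6.** *For all $z>1$ and $x>0$, both $\mathbb P_M[J\ge z]$ and $\mathbb P_M[J_x\ge z]$ are at most $e^{4-z}$. Moreover, $\mathbb P[\Delta^c]\lesssim V(t)$.*

*Proof.* Put $v:=q_*/z$, and $Y_i:=t_v(X_i)/T$ for the retained claims. If $J\ge z$, then $\Delta$ holds and $\hat q\le v$. The definition of $\Delta$ gives $\sum Y_i^2\le1$, and (3) gives $\sum Y_i\ge1/v-1$.

If $J_x\ge z$, the same inequalities hold with the added claim included, and that claim contributes at most $1$ to $\sum Y_i$. In both cases, the original retained claims satisfy
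$$\sum Y_i^2\le1,\qquad\sum Y_i\ge\frac1v-2.\tag{22}$$
Let $P:=\prod_i\big(1+\frac{Y_i}{1+Y_i}\big)$. Since $\log(1+\frac y{1+y})\ge y-2y^2$ for $y\ge0$, the inequalities (22) imply $P\ge e^{1/v-4}$. On the other hand, Theorem A.1, the monotonicity of $v\,\Theta(t_v)$ and (20) give
$$\mathbb E_M[P]\le\exp\int\Theta(t_v)\,d\nu\le\exp\frac{1-q_*}v=e^{1/v-z}.$$
Markov's inequality proves the first claim.

For the second claim, suppose that
$$\int t\,d(\hat\nu-\nu)\le\frac12\qquad\text{and}\qquad\int t^2d\hat\nu\le\frac T4 .$$
For $\mu=\hat\nu$ and $v=q/2$, the left side of (3) is at most $q/2+q\int t\,d\hat\nu\le1$. Hence $\hat q$ exists and $\hat q\ge q/2$. This gives $t_{\hat q}\le2t$, so $\Delta$ holds.

By the inequalities of Chebyshev and Markov, each of the two conditions fails with $\mathbb P_M$-probability at most $\frac4T\int_0^Mt^2d\nu$. We conclude with Lemma 6.5. $\square$

**Proposition 6.7.** *Let $\hat\phi:=\phi_{\hat\nu}$ on $\Delta$, and $\hat\phi:=0$ on $\Delta^c$. Then*
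$$\mathbb E\|\hat\phi-\phi\|^2\lesssim V\big(t_*x^{\ell+1/2}\big)+\|\phi\|^2\big(1\wedge V(t)\big).\tag{23}$$

*Proof.* Apply Lemma 6.4 with $v=q_*$, and put $\Xi:=\int F_x\,(\hat\nu-\nu)(dx)$. Then
$$\|\hat\phi-\phi\|^2\le4J^2\|\Xi\|^2+\|\phi\|^2\mathbf 1_{\Delta^c}.$$
The variables $J$ and $\Xi$ are dependent, so we separate the large terms of $\Xi$. Given $M$, let
$$s^2:=\frac1T\int_0^M\|F_x\|^2\nu(dx),\qquad B:=\{x<M:\|F_x\|>Ts\}.$$
Then $T\nu(B)\le1$ and $\int_B\|F_x\|\,\nu(dx)\le s$. Write
$$\Xi=\Xi_1+\Xi_2-\int_{B\cup(M,\infty)}F_x\,\nu(dx),$$
where
$$\Xi_1:=\int_{(0,M)\setminus B}F_x\,(\hat\nu-\nu)(dx),\qquad\Xi_2:=\int_BF_x\,\hat\nu(dx).$$

By Theorem A.1, $\mathbb E_M\|\Xi_1\|^4\le4s^4$. By Lemma 6.6, $\mathbb E_M[J^4]\lesssim1$. The Cauchy–Schwarz inequality then gives $\mathbb E_M[J^2\|\Xi_1\|^2]\lesssim s^2$.

Let $N$ be the number of retained claims in $B$, a Poisson variable with mean at most $1$. We have $\|\Xi_2\|^2\le NT^{-2}\sum_{X_i\in B}\|F_{X_i}\|^2$. Mecke's formula gives
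$$\mathbb E_M[J^2\|\Xi_2\|^2]\le\frac1T\int_B\|F_x\|^2\,\mathbb E_M\big[J_x^2(N+1)\big]\,\nu(dx)\lesssim s^2,$$
where the last step uses the Cauchy–Schwarz inequality and Lemma 6.6.

The third term of $\Xi$ is a function of $M$. Altogether,
$$\mathbb E_M[J^2\|\Xi\|^2]\lesssim s^2+\Big(\int_M^\infty\|F_x\|\,\nu(dx)\Big)^2 .$$
By (14) and Lemma 6.5,
$$\mathbb E[J^2\|\Xi\|^2]\lesssim V(t_*x^{\ell+1/2})+\|\phi\|^2V(t_*).$$
Finally, $V(t_*)\le V(t)$, and $V(t_*)\le6$ by (21). Lemma 6.6 gives $\mathbb P[\Delta^c]\lesssim1\wedge V(t)$. $\square$

#### 6.2.3. End of the proof

The Laguerre functions satisfy $\psi_j*\psi_k=(\psi_{j+k}-\psi_{j+k+1})/\sqrt2$. Since $\psi_k\in L^1$, the form $(F,G)\mapsto\langle F*G,\psi_k\rangle$ is continuous on $L^2\times L^2$. So if $F$ and $G$ have Laguerre coefficients $(u_j)$ and $(v_j)$, with $u_{-1}:=0$, then
$$\langle F*G,\psi_k\rangle=\frac1{\sqrt2}\sum_{j=0}^k(u_{k-j}-u_{k-j-1})\,v_j.\tag{24}$$
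On $\Delta$, the function $\hat\phi$ belongs to $L^2$ and solves $\hat\phi=\hat g*\hat\phi+\hat h$. By (24), its Laguerre coefficients are the $\hat a_k$. Thus $\hat\phi_m$ is the projection of $\hat\phi$, and
$$\|\hat\phi_m-\phi\|^2\le\|\phi-\phi_m\|^2+\|\hat\phi-\phi\|^2 .$$
It remains to bound the two terms of (23) by a multiple of $\mathcal R$.

**First term.** We partition $(0,\infty)$ into
$$B_1:=\{\alpha\le1,\ Tr\ge1\},\qquad B_2:=\{\alpha>1,\ t_*\le T\},$$
$$B_3:=\{\alpha\le1,\ Tr<1\},\qquad B_4:=\{\alpha>1,\ t_*>T\},$$
and we take $B=B_1\cup B_2$ in the definition of $V$. By Lemma 6.2, $1\wedge(t/T)\le\eta$. Hence $t_*^2/T\le t\eta$ on $B_2$, and $\eta=1$ on $B_4$. Also $\eta=1$ on $B_3$. By (9), and by (21) for the last line,
$$\frac1T\int_{B_1}t_*^2x^{2\ell+1}d\nu\lesssim\sup_{B_1}\frac{x^{2\ell+1}\alpha^2}{Tr}\le\mathcal R,$$
$$\frac1T\int_{B_2}t_*^2x^{2\ell+1}d\nu\lesssim\sup_{B_2}\,x^{2\ell+1}\alpha\,\eta\le\mathcal R,$$
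$$\Big(\int_{B_3}t_*x^{\ell+1/2}d\nu\Big)^2\lesssim\sup_{B_3}\,x^{2\ell+1}\alpha^2\le\mathcal R,$$
$$\Big(\int_{B_4}t_*x^{\ell+1/2}d\nu\Big)^2\le\int_{B_4}t_*\,d\nu\int_{B_4}t\,x^{2\ell+1}d\nu\lesssim\sup_{B_4}\,x^{2\ell+1}\alpha\le\mathcal R .$$

**Second term.** Define
$$\tilde\eta:=(\alpha\wedge1)^2\eta=\min\left\{1,\ \alpha^2,\ \frac{\alpha^2}{Tr}\right\}.$$
We first show that
$$S(x)\,\tilde\eta(y)\le\mathcal R\qquad\text{whenever }x\le y.\tag{25}$$

- Suppose that $x^2r(x)\le y^2r(y)$. Then
$$x\alpha(x)\le\frac{x^2r(x)}\varepsilon\wedge\sqrt{\frac{x^2r(x)}\delta}\le y\left(\frac{y\,r(y)}\varepsilon\wedge\sqrt{\frac{r(y)}\delta}\right)\le y\,(\alpha(y)\vee1).$$
For the last step, the bracket equals $\alpha(y)$ if $r(y)\ge\delta$, and it is less than $1$ otherwise. So $S(x)\le y^{2\ell+1}(\alpha(y)\vee1)$, and $S(x)\tilde\eta(y)\le S(y)\eta(y)$.
- Suppose that $x^2r(x)>y^2r(y)$. Since $r$ is decreasing, the function $\alpha^2/r=\min\{x^2r/\varepsilon^2,\ r/\delta^2,\ 1/\delta\}$ is no larger at $y$ than at $x$. So $\tilde\eta(y)\le\eta(x)$.

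This proves (25).

Let $\Lambda:=1\wedge V(t)$, which we may assume to be positive. The function $\sigma$ is continuous, with $\sigma(0)=0$ and $\sigma(\infty)\ge TV(t)$. So there is $x_1\in(0,\infty)$ with $\sigma(x_1)=T\Lambda/2$.

Take $B=(0,x_1]\cup\{Tr\ge1\}$ in the definition of $V(t)$. Applying (9) on $(x_1,\infty)$,
$$\Lambda\le V(t)\le\frac\Lambda2+C\sup_{y>x_1}\alpha(y)^2\left(1\wedge\frac1{Tr(y)}\right).$$
As $\Lambda\le1$, we deduce that $\Lambda\lesssim\sup_{y>x_1}\tilde\eta(y)$. Let $A:=(0,x_1]\cup\{\eta=1\}$. By (11) and (25),
$$\Lambda\|\phi_A\|^2\lesssim\Lambda\sup_AS\lesssim\mathcal R .$$

For $x\notin A$, we have $\Lambda\le2\sigma(x)/T$. Minkowski's inequality, (12), and (9) with $\gamma=3/2$ give
$$\Lambda\|\phi_{A^c}\|^2\lesssim\frac1T\Big(\int_{A^c}t^{3/2}x^{\ell+1/2}\,d\nu\Big)^2\lesssim\sup_{A^c}\frac{x^{2\ell+1}\alpha^3}{Tr}.$$
On $A^c$ we have $\eta<1$, so $S\eta=x^{2\ell+1}\alpha^2(\alpha\vee1)/(Tr)$. The last supremum is therefore at most $\mathcal R$. Hence $\Lambda\|\phi\|^2\lesssim\mathcal R$, which completes the proof of Theorem 3.1. $\square$

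### 6.3. Proof of Proposition 3.4

In this proof, $\hat g$, $\hat h$ and $\hat{\mathbf A}_m$ are computed from all the claims, and the subscript $m$ denotes projection. The moment conditions imply Assumptions 2 and 3 of Dussap (2022). By Section 1.2 and Theorem 2.5 of that paper, $\phi\in L^1\cap L^2$, and
$$\mathbb E\|\hat g_m-g_m\|^2+\mathbb E\|\hat h_m-h_m\|^2\le\frac CT$$
with $C$ independent of $m$ and $T$.

Let $\mathbf a_m$ and $\hat{\mathbf c}_m$ be the vectors of the first $m$ coefficients of $\phi$ and $\hat h$. By (24), the vector $\hat{\mathbf c}_m-\hat{\mathbf A}_m\mathbf a_m$ consists of the first $m$ coefficients of $\hat h_m-h_m+(\hat g_m-g_m)*\phi$. On the event $\{\|\hat{\mathbf A}_m^{-1}\|_{\mathrm{op}}\le2/(1-\theta_0)\}$, Young's inequality gives
$$\|\hat\phi_m^{\mathrm{Lag}_1}-\phi_m\|\le\frac2{1-\theta_0}\Big(\|\hat h_m-h_m\|+\|\phi\|_1\|\hat g_m-g_m\|\Big).$$

The matrix $\mathbf I_m-\hat{\mathbf A}_m$ is a compression of the operator of convolution by $\hat g$. Its norm is therefore at most $\|\hat g\|_1\le\hat\theta:=\frac1T\sum_{i\le N_T}X_i$. So the event above contains $\{\hat\theta\le\theta_0\}$. By Chebyshev's inequality, its complement has probability at most $\lambda\mathbb E[X^2]/(T(\theta_0-\theta)^2)$. On that complement the estimator vanishes, and the result follows from Pythagoras' theorem. $\square$

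### 6.4. Proofs of Section 4

Let $\delta\le1$. For $x\le1$, we have $\alpha(x)=\varepsilon^{-1}\wedge(\delta x)^{-1/2}\ge1$. Both $x\alpha$ and $x\alpha^2$ are non-decreasing there, and so is $S\eta$. The supremum in (5) can thus be restricted to $x\ge1$, where
$$\alpha(x)=\min\left\{\frac{x^{1-p}}\varepsilon,\ \frac{x^{-p}}\delta,\ \frac{x^{-p/2}}{\sqrt\delta}\right\}.$$
With constants depending only on $\varepsilon$, we have $\alpha(x)\asymp x^{-p}(x\wedge\delta^{-1})\le1$. Therefore
$$S(x)\eta(x)\asymp x^{2\ell+1-2p}\,(x\wedge\delta^{-1})^2\left(1\wedge\frac{x^p}T\right).\tag{26}$$

*Proof of Theorem 4.1.* For fixed $\delta$, the right side of (26) is of order $x^{p_*-2p}(1\wedge x^p/T)$. This function is unbounded if $p<p_*/2$. Its maximum is attained at $x=T^{1/p}$ if $p_*/2\le p\le p_*$, and at $x=1$ if $p\ge p_*$. $\square$

*Proof of Theorem 4.2.* Let $L:=\alpha(1)=1/(\varepsilon\vee\sqrt\delta)\ge1$. Then $S(1)\eta(1)=L\wedge(L^3/T)$. For $x\ge1$,
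$$S\eta\le x^{2\ell+1}\alpha\ \wedge\ \frac{x^{2\ell+1+p}\alpha^2(\alpha\vee1)}T .$$
If $L=1/\varepsilon$, we use $\alpha\le Lx^{1-p}$ and $\alpha\vee1\le L$. If $L=1/\sqrt\delta$, we use $\alpha\le Lx^{-p/2}$ and $\alpha(\alpha\vee1)\le L^2x^{-p}$. In each case, the condition on $p$ gives $S\eta\le L\wedge(L^3/T)$. $\square$

*Proof of Theorem 4.3.* For the second statement, take $\ell=0$ in (26). The right side is maximal at $x=1/\delta$ if $p\le\frac32$, and at $x=T^{1/p}\wedge\delta^{-1}$ if $\frac32\le p\le3$.

For the other two statements, $\delta=0$. Put $x_0:=\varepsilon^{-1/(p-1)}$. Then
$$S(x)\eta(x)=\begin{cases}\dfrac{x^{2\ell+2-p}}\varepsilon\left(1\wedge\dfrac{x^{2-p}}{\varepsilon^2T}\right)&\text{if }1\le x\le x_0,\\[3mm]\dfrac{x^{2\ell+3-2p}}{\varepsilon^2}\left(1\wedge\dfrac{x^p}T\right)&\text{if }x\ge x_0.\end{cases}$$
For $\ell+\frac32\le p\le2\ell+3$, the maximum over $[x_0,\infty)$ is
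$$\varepsilon^{-2}\big(x_0\vee T^{1/p}\big)^{2\ell+3-2p}.\tag{27}$$

Let $\ell=0$. If $p\le2$, then $S\eta$ is non-decreasing on $[1,x_0]$, so $\mathcal R$ equals (27). If $p\ge2$, its maximum on $[1,x_0]$ is $\varepsilon^{-1}\wedge(\varepsilon^3T)^{-1}$. In that case (27) is at most $x_0\le\varepsilon^{-1}$, and it equals $\varepsilon^{-2}T^{3/p-2}$ when $T\ge\varepsilon^{-2}$, because $\varepsilon^{-2}\ge x_0^p$. This proves the first statement.

In the third statement, the maximum over $[1,x_0]$ is attained at $x=(\varepsilon^2T)^{-1/(p-2)}$ and has the announced value. This value coincides with (27) at $T=x_0^p$. It dominates (27) for larger $T$, because $(4-p)/(p-2)\le2-5/p$ when $p\ge10/3$. $\square$

## Appendix A: Miscellaneous results

The following facts are standard; see Last and Penrose (2017). The third follows by expanding the norm and iterating Mecke's formula. The fourth follows from Mecke's formula and independence on disjoint sets.

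**Theorem A.1.** *Let $\mathcal X$ be a Poisson process on $(0,\infty)$ with a finite atomless intensity $\pi$.*

1. *(Mecke's formula.) For $\Phi\ge0$, we have $\mathbb E\sum_{X\in\mathcal X}\Phi(X,\mathcal X)=\int\mathbb E\,\Phi(x,\mathcal X\cup\{x\})\,\pi(dx)$.*
2. *For $k\ge0$, we have $\mathbb E\prod_{X\in\mathcal X}(1+k(X))=\exp\int k\,d\pi$.*
3. *Let $F$ be bounded and measurable, with values in a separable Hilbert space, and let $\Xi:=\sum_{X\in\mathcal X}F(X)-\int F\,d\pi$. Then*
$$\mathbb E\|\Xi\|^2=\int\|F\|^2d\pi,\qquad\mathbb E\|\Xi\|^4\le\int\|F\|^4d\pi+3\Big(\int\|F\|^2d\pi\Big)^2 .$$
4. *Given the largest point $M$, the other points form a Poisson process with intensity $\pi$ restricted to $(0,M)$.*

The Hellinger affinity of two laws is $\mathrm{Aff}(P,P'):=\int\sqrt{dP\,dP'}$. It does not decrease when the data are transformed. For two Poisson processes with finite intensities $\pi$ and $\pi'$, it equals $\exp\big(-\frac12\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\big)$.

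**Theorem A.2** (Le Cam's two-point bound; see Tsybakov (2009), Chapter 2). *For $\phi,\phi'\in L^2(\mathbb R_+)$, laws $P$ and $P'$, and any estimator $\tilde\phi$,*
$$\mathbb E_P\|\tilde\phi-\phi\|^2\vee\mathbb E_{P'}\|\tilde\phi-\phi'\|^2\ge\frac14\|\phi-\phi'\|^2\int dP\wedge dP'\ge\frac18\|\phi-\phi'\|^2\,\mathrm{Aff}(P,P')^2 .$$
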